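# System Identification Under Bounded Noise: The Minimax Rate From One Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Yu, and Ozay give an $\Omega(1/T)$ minimax lower bound for identifying a linear system from $T$ samples under bounded noise. We prove their bound, with the same constants, by a short counting argument. A single function of small integral dominates the trajectory densities of all candidate systems, and the events on which an estimator succeeds are disjoint. No divergence between trajectory distributions is needed, and the bound holds at every accuracy. For a fixed noise distribution, the original statement needs a regularity condition that its proof uses implicitly. We make this condition explicit and show that the statement is false without it.

## I. Introduction

The amount of data needed to learn a dynamical system depends on the noise that drives it. Consider estimating $\mathbf A\in\mathbb R^{n\times n}$ from one trajectory of

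$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf w_t. \tag{1}$$

For stable systems with Gaussian noise, the best error after $T$ samples has order $1/\sqrt T$ [2], [3]. Bounded noise can be more informative. When it has enough mass near its extreme values, set membership estimation (SME) attains the rate $1/T$ [4], and a similar guarantee is available for bilinear systems [5].

On the converse side, Yi and Neykov [6] prove a lower bound of order $1/T$ for linear regression with uniform noise. The main theorem of Zeng, Yu, and Ozay [1, Theorem 1] is the counterpart for (1), and we know of no proof other than theirs. They bound the total variation (TV) distance between two scalar trajectory distributions by a recursion in time. They then quantize the estimator and split its error into coordinatewise testing events.

In this paper, we replace both parts by one pointwise inequality. When $\mathbf A$ is small, each state is a noise vector plus a uniformly small shift. A slightly widened copy of the noise density, which we call an envelope, therefore dominates every transition density. The envelope depends on neither $\mathbf A$ nor the past, so the resulting integral factors over time and coordinates at once. Table I summarizes what this gives.

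**Table I. Validity of the bound of [1] under Assumptions 1–3.**

| | Infimum over $\mathbb R^{n\times n}$, as displayed in [1] | Infimum over stable matrices |
|---|---|---|
| $\delta\le\frac12$ or $n\le2$ | Holds (Thm. 1) | Holds (Thm. 1) |
| $\delta>\frac12$ and $n\ge3$ | Holds (Thm. 1) | Can fail for $\delta$ near $1$ (Thm. 2) |

Bounding a success probability by the integral of the largest likelihood is classical. See Baraud [7, Theorem 1], and Esposito [8], who states it through maximal leakage and applies it to matrix estimation with uniform noise. We take the diagonal candidate matrices from [1]. Our contribution is the envelope for dependent trajectory data and the proof that results from it.

**Notation.** We write $x^{(j)}$ for the $j$th entry of $\mathbf x$, and $\rho(\mathbf A)$ for the spectral radius. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The law of $\mathbf x_1,\dots,\mathbf x_T$ under (1) is $\mathbb P^T_{\mathbf A}$, where $T\ge1$.

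## II. Preliminaries

An estimator $\hat{\mathbf A}_T$ is any measurable function of $\mathbf x_1,\dots,\mathbf x_T$. For a set $\mathcal A$ of matrices, define

$$s_T(\epsilon,\mathcal A):=\sup_{\hat{\mathbf A}_T}\ \inf_{\mathbf A\in\mathcal A}\ \mathbb P^T_{\mathbf A}\big(\|\hat{\mathbf A}_T-\mathbf A\|_2<\epsilon\big).$$

The theorem in [1] is displayed with $\mathcal A=\mathbb R^{n\times n}$, but it also lists stability among its assumptions. We therefore treat both $\mathbb R^{n\times n}$ and $\mathcal S:=\{\mathbf A:\rho(\mathbf A)<1\}$.

**Assumption 1 (Bounded Noise).** The entries $w_t^{(j)}$ are i.i.d. over $t$ and $j$, have zero mean, and lie in $[-\bar w,\bar w]$.

**Assumption 2 (Variation of the Noise Density).** The entries have a density $f$ that vanishes outside $[-\bar w,\bar w]$ and has total variation at most $2C$ on $\mathbb R$. Equivalently, $f=f_+-f_-$ for nondecreasing functions $f_\pm:\mathbb R\to[0,C]$.

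Every bounded unimodal density on $[-\bar w,\bar w]$ qualifies with $C=\sup f$. This includes the uniform and truncated Gaussian densities, with the constant that [1] proposes for them. Assumption 2 gives $f\le C$, and hence $2C\bar w\ge1$. It also gives the boundary condition stated in [1], where $C$ is called $C_{\bar w}$:

$$\max\big\{\mathbb P(w_t^{(j)}\le\gamma-\bar w),\ \mathbb P(w_t^{(j)}\ge\bar w-\gamma)\big\}\le C\gamma,\qquad 0\le\gamma\le\bar w. \tag{2}$$

Although [1] states only (2), its proof requires Assumption 2. At $t=2$, the inequality behind step (b) of its Lemma 1 says that $\int|f(y+h)-f(y)|\,dy\le2C|h|$ for all small $h$. This is the standard characterization of having a version with total variation at most $2C$.

**Assumption 3 (Initial Condition).** $\mathbf x_0=0$.

## III. Main Results

### A. Minimax Sample Complexity Lower Bound

**Theorem 1 (Minimax Lower Bound).** *Let Assumptions 1–3 hold, and let $n\ge1$, $\delta\in(0,1)$, and $\epsilon>0$. Then $s_T(\epsilon,\mathbb R^{n\times n})>1-\delta$ only if*

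$$T>\frac1{4C\bar w\epsilon}\Big(1-\frac{2\delta}n\Big). \tag{3}$$

*If $\delta\le\frac12$ or $n\le2$, then $s_T(\epsilon,\mathcal S)>1-\delta$ already implies (3).*

The proof is in Appendix B and uses only the lemma in Appendix A. It also shows, for all $n$ and $\delta$, that $s_T(\epsilon,\mathcal S)>1-\delta$ implies $T>(1-\delta)^{2/n}/(4C\bar w\epsilon)$.

One may instead read [1] as taking the worst case over all noise laws allowed by Assumption 1 and (2). *Under that reading, Theorem 1 needs no added hypothesis.* Setting $\gamma=\bar w$ in (2) gives $2C\bar w\ge1$. The uniform law on $[-\bar w,\bar w]$ is therefore allowed, and it satisfies Assumption 2 with the same $C$.

The counting argument also repairs the derivation of the factor $1-2\delta/n$. The proof in [1] bounds a probability below by $\frac n2(1-4C\bar w\epsilon T)$, which can exceed one. The cause is that its events $\mathcal E_1^i$ and $\mathcal E_2^i$ are treated as complements, which they need not be for $n\ge2$.

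### B. Limits of the Statement

Theorem 1 has two qualifications: Assumption 2, and the range of $\delta$ for stable matrices. Neither can simply be dropped.

**Theorem 2 (Counterexamples).** *Let Assumptions 1 and 3 hold. In each case below, for all small $\epsilon$, some $T$ violating (3) satisfies $s_T(\epsilon,\mathcal A)>1-\delta$.*

*(a) $n=1$, $\delta=\frac14$, $\mathcal A=\mathbb R$, and a suitable noise law satisfying (2).*

*(b) $n=1$, $\delta=\frac14$, $\mathcal A=\mathcal S$, and a suitable noise density bounded by $C$.*

*(c) Any $n\ge3$, any $\delta$ close enough to $1$, $\mathcal A=\mathcal S$, and uniform noise with $C=1/(2\bar w)$.*

The proof is in Appendix C. It plays no part in the proof of Theorem 1.

## IV. Example

For uniform noise, the argument is a comparison of volumes. Take $\epsilon<1$ and the $2^n$ diagonal matrices with diagonal entries $\pm\epsilon$. Under each of them, the trajectory has density at most $(2\bar w)^{-nT}$ and lies in the same cube of side $2\bar w/(1-\epsilon)$. An estimator's $2^n$ success events are disjoint, so one of them has probability at most

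$$2^{-n}(1-\epsilon)^{-nT}.$$

The simulation in [1] uses $n=4$, $\bar w=2$, $C=\frac14$, and $\delta=0.01$. There, (3) reads $T>0.4975/\epsilon$, while the volume bound requires about $0.69/\epsilon$ samples as $\epsilon\to0$.

## V. Conclusion

The minimax lower bound of [1] follows from dominating all candidate likelihoods by one product function. The argument keeps the original constants and removes the requirement that $\epsilon$ be small. For stable systems with $n\ge3$, we have not determined the exact set of $\delta>\frac12$ for which (3) holds. The separate lower bound for least squares in [1] is not considered here.

## Appendix

### A. An Envelope for the Noise Density

**Lemma 1.** *Under Assumption 2, for each $b\ge0$ there is a function $g_b$ such that $\int g_b\le1+2Cb$ and $f(x-h)\le g_b(x)$ for all $x$ and all $|h|\le b$.*

*Proof:* Put $g_b(x):=f_+(x+b)-f_-(x-b)$. Monotonicity gives the domination. Moreover,

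$$g_b(x)-f(x)=[f_+(x+b)-f_+(x)]+[f_-(x)-f_-(x-b)].$$

Each bracket integrates to $b$ times the total increase of the function in it, which is at most $Cb$. $\square$

### B. Proof of Theorem 1

Put $\kappa:=2C\bar w\ge1$ and $u:=2\kappa\epsilon T$. Suppose that (3) fails, so $0<u\le1-2\delta/n$. Fix an estimator, and let $s$ be the infimum of its success probability over the class of matrices in question. We show that $s\le1-\delta$.

**Step 1: Counting.** Take an integer $m\ge2$ with $(m-1)u\le1$, and put $r:=(m-1)\epsilon$. Then $r\le\kappa rT=(m-1)u/2\le\frac12$. Consider the $m^n$ diagonal matrices with diagonal entries in $\{-r,-r+2\epsilon,\dots,r\}$, all of which are stable.

Under any of them, wherever the trajectory density is positive, we have $\|\mathbf x_t\|_\infty\le\bar w/(1-r)$. Lemma 1 with $b=r\bar w/(1-r)$ therefore bounds that density everywhere:

$$\prod_{t=1}^T\prod_{j=1}^n f\big(x_t^{(j)}-A(j,j)\,x_{t-1}^{(j)}\big)\le\prod_{t=1}^T\prod_{j=1}^n g_b\big(x_t^{(j)}\big).$$

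The matrices are at least $2\epsilon$ apart, so the events $\{\|\hat{\mathbf A}_T-\mathbf A\|_2<\epsilon\}$ are disjoint. Integrating over each event and summing gives

$$m^ns\le\Big(1+\frac{\kappa r}{1-r}\Big)^{nT}\le(1-\kappa r)^{-nT}\le(1-\kappa rT)^{-n},$$

where we used $\kappa\ge1$ and then Bernoulli's inequality. That is,

$$s\le\Big(m-\tbinom m2u\Big)^{-n}. \tag{4}$$

**Step 2: The case $\delta\le\frac12$.** Taking $m=2$ in (4) gives

$$s\le(2-u)^{-n}\le\Big(1+\frac{2\delta}n\Big)^{-n}\le\frac1{1+2\delta}\le1-\delta.$$

This proves the theorem for every confidence level of at least one half.

**Step 3: The case $\delta>\frac12$.** Since $u>0$, we must have $n\ge2$. Take $m=\lceil1/u\rceil$. For any $u\in(0,1)$,

$$2u\Big(m-\tbinom m2u\Big)=1+u+(mu-1)\big(1-(m-1)u\big)\ge1+u\ge2\sqrt u.$$

Thus (4) gives $s\le u^{n/2}$, which proves the additional bound stated after the theorem. For $n=2$, it gives $s\le u\le1-\delta$.

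For $n\ge3$, the remaining claim concerns $\mathbb R^{n\times n}$, and we show that in fact $s=0$. We use a repeated explosive eigenvalue, the known obstruction to least squares in [9], [10]. Fix $R>0$ and put $\lambda:=1+2R$ and $\mathbf z_t:=(x_t^{(1)},x_t^{(2)})$. For $\boldsymbol\theta\in\mathbb R^2$ with $\|\boldsymbol\theta\|_2\le R$, define $\mathbf A_{\boldsymbol\theta}$ by

$$\mathbf A_{\boldsymbol\theta}\mathbf x_t=(\lambda\mathbf z_t,\ \boldsymbol\theta^\top\mathbf z_t,\ 0,\dots,0).$$

Condition on all coordinates of the trajectory except the third. Their law does not depend on $\boldsymbol\theta$. Choose a unit vector $\mathbf v\perp\mathbf z_{T-1}$. Since $\lambda|\mathbf v^\top\mathbf z_t|\le|\mathbf v^\top\mathbf z_{t+1}|+2\bar w$, backward induction gives $|\mathbf v^\top\mathbf z_t|\le\bar w/R$ for $t<T$.

Along a chord $\boldsymbol\theta=\boldsymbol\theta_0+\tau\mathbf v$ of the disc, with $\boldsymbol\theta_0\perp\mathbf v$, we have $|\tau|\le R$. By Lemma 1, the conditional density of the third coordinate is at most $\prod_{t=1}^Tg_{\bar w}(x_t^{(3)}-\boldsymbol\theta_0^\top\mathbf z_{t-1})$. This bound is free of $\tau$ and has integral at most $(1+\kappa)^T$. For each trajectory, the estimator succeeds on a set of $\tau$ of length at most $2\epsilon$. Integrating over all these parallel chords and removing the conditioning gives

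$$\pi R^2s\le2R\cdot2\epsilon\,(1+\kappa)^T.$$

Letting $R\to\infty$ gives $s=0$. $\square$

### C. Proof of Theorem 2

Throughout, $\bar w=1$. In (a) and (b) we take $C=1$, so (3) reads $T>1/(8\epsilon)$.

**Part (a).** Let the noise equal $\frac1{18}$ with probability $\frac9{10}$, and be uniform on $[-1,0]$ otherwise. It has zero mean and satisfies (2). The estimate $x_2/x_1-1$ equals $a$ whenever $w_0=w_1=\frac1{18}$. Hence $s_2(\epsilon,\mathbb R)\ge0.81$ for every $\epsilon>0$.

**Part (b).** Cut $[-1,1]$ into an odd number of closed intervals of equal length $\eta<1/400$. Let the noise be uniform on the union of the first, third, and so on. Then $f\le1$ and the mean is zero. Let $\hat a$ be the least point of $[-1,1]$ for which all residuals $x_{t+1}-\hat ax_t$ lie in this union. With $d:=\hat a-a$, the residuals are $w_t-dx_t$. All limits below are as $T\to\infty$, uniformly over $|a|<1$.

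We bound $d$ from above; the bound from below is symmetric. Call an odd time $t<T$ *useful* if $|x_t|\ge\frac14$. Since $f\le1$, this has probability at least $\frac12$ given the earlier states.

With probability tending to one, some useful time has $w_t$ within $T^{-3/4}$ of $-\operatorname{sign}(x_t)$, which forces $d\le4T^{-3/4}$. Hoeffding's inequality also gives $\max_{t\le T}|x_t|\le T^{2/3}$ with probability tending to one. On these events, if $d>0$ and $T$ is large, then $|dx_t|<\eta$ for all $t$. Each residual therefore stays in the same interval as $w_t$.

Each odd time has conditional probability at least $6/T$ of being useful and having $w_t$ within $12\eta/T$ of the end of its interval in the direction $-\operatorname{sign}(x_t)$. One such time forces $d\le48\eta/T$. Accounting for both signs,

$$\mathbb P(|d|\le48\eta/T)\ge1-2e^{-3}-o(1).$$

For $T=\lfloor1/(8\epsilon)\rfloor$ and small $\epsilon$, the right side exceeds $\frac34$ and $48\eta/T<\epsilon$.

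**Part (c).** We first prove an SME guarantee that is uniform over $\mathcal S$. The argument combines blocking, small-ball estimates, and covering, in the manner of [2], [4], [6].

*Claim.* There is $K=K(n)$ such that, for all large $N$ and all $\mathbf A\in\mathcal S$, the following holds with probability at least $\frac12$. Every $\mathbf A'$ with $\|\mathbf x_{t+1}-\mathbf A'\mathbf x_t\|_\infty\le1$ for all $t<N$ satisfies $\|\mathbf A'-\mathbf A\|_2\le K/N$.

**Step 1: Normalization.** Let $M=M(n)$ be an integer chosen below. After discarding fewer than $2nM$ samples, assume that $N=2ML$ and $L=n\ell$ for an integer $\ell$. Put

$$\boldsymbol\Gamma:=\sum_{k=0}^{L-1}\mathbf A^k(\mathbf A^k)^\top\succeq\mathbf I,\qquad\mathbf z_t:=\boldsymbol\Gamma^{-1/2}\mathbf x_t.$$

By Cayley–Hamilton, $\mathbf A^{k\ell}=\sum_{j<n}c_{kj}\mathbf A^{j\ell}$ with $|c_{kj}|\le(2k+1)^n$. To see the bound, apply Newton's interpolation formula to $\zeta^k$ at the eigenvalues of $\mathbf A^\ell$, which lie in the unit disc. The divided difference of order $j$ has modulus at most $\binom kj$, and the corresponding basis polynomial has coefficients of modulus at most $2^j$.

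Cauchy–Schwarz now gives $\sum_{q<\ell}\|\boldsymbol\Gamma^{-1/2}\mathbf A^{k\ell+q}\|_F^2\le n\sum_jc_{kj}^2$. Summing over $k<2nM$ yields $\mathbb E\|\mathbf z_t\|_2^2\le Q$ for $t<N$, where $Q$ is a polynomial in $M$ that depends only on $n$.

Fix a row $i$, and write that row of $\mathbf A'-\mathbf A$ as $\mathbf e^\top\boldsymbol\Gamma^{-1/2}$. Its norm is at most $\|\mathbf e\|_2$. The constraints $|w_t^{(i)}-\mathbf e^\top\mathbf z_t|\le1$ define a convex set of vectors $\mathbf e$ containing $0$. It suffices to show that, with probability at least $1-\frac1{2n}$, this set misses the sphere of radius $r:=2048/L$.

**Step 2: One point of the sphere.** Say that $t$ *rejects* $\mathbf e$ if $|w_t^{(i)}-\mathbf e^\top\mathbf z_t|>1+r/8$. Split time into $M$ blocks of length $2L$, and condition on the history at the start of a block.

In the second half of the block, $\mathbf e^\top\mathbf z_t$ is a constant plus a sum $S$ of independent centered uniform variables. This sum satisfies $\mathbb ES^2\ge r^2/3$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(S^2\ge\mathbb ES^2/4)\ge\frac3{16}$. By symmetry, $|\mathbf e^\top\mathbf z_t|\ge r/4$ with probability at least $\frac3{32}$.

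Consequently, with probability at least $\frac1{16}$, there are at least $L/32$ such times in the block. Given its past, each of them rejects $\mathbf e$ with probability at least $r/16$. The block thus contains a rejection with probability at least $\frac1{16}-e^{-4}>\frac1{32}$. Hence $\mathbf e$ is never rejected with probability at most $(31/32)^M$.

**Step 3: The whole sphere.** A rejecting time satisfies $1-|w_t^{(i)}|<r\|\mathbf z_t\|_2$. The probability that some $t<N$ satisfies both this inequality and $\|\mathbf z_t\|_2>H$ is at most $NrQ/H$. Choose $H:=4nNrQ$, which is polynomial in $M$ because $Nr=4096M$.

Outside an event of probability $\frac1{4n}$, a time that rejects $\mathbf e$ then excludes every point within $r/(8H)$ of $\mathbf e$. The sphere has a net of this mesh with at most $(1+16H)^n$ points. Choose $M$ so that $(1+16H)^n(31/32)^M\le\frac1{4n}$. A union bound over the net and the rows proves the claim.

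**Step 4: The estimator.** Take $T=\lfloor1/(6\epsilon)\rfloor$, which violates (3) because $C=\frac12$ and $n\ge3$. Apply the claim with $N=T-1$, and let $\tilde{\mathbf A}$ be the feasible matrix of least Frobenius norm. For small $\epsilon$, we have $\|\tilde{\mathbf A}-\mathbf A\|_2\le7K\epsilon$ with probability at least $\frac12$.

Cover the closed ball of radius $7K\epsilon$ about $0$ by $J=J(n)$ open balls of radius $\epsilon$, with centers $\mathbf D_1,\dots,\mathbf D_J$. The fractional part of $x_T^{(1)}$ is uniform and independent of the earlier states. Use it to select $j$ uniformly, and output $\tilde{\mathbf A}+\mathbf D_j$. This gives $s_T(\epsilon,\mathcal S)\ge\frac1{2J}$, which exceeds $1-\delta$ whenever $\delta>1-\frac1{2J}$. $\square$
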